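# Dropping the Discount: The Price of Bellman's Principle of Optimality

Claude

*Autonomous unpublished manuscript*

In 2019, Naik, Shariff, Yasui, Yao and Sutton [1] objected that judging a policy by its discounted value at the start state

> *gives undue importance to the early part of an agent's lifetime.*

In the same year, Thomas et al. [2] related this defect to Bellman's principle of optimality [3], which requires the remaining decisions to be optimal at every time. The gradient of the start-state objective multiplies the term for time $t$ by $\gamma^t$, and implementations usually delete this factor. Thomas et al. sought an objective that does not discount late decisions and can still be optimized from samples. They also asked how the algorithms that delete $\gamma^t$ should be understood.

We determine what their goal costs when each time step has its own parameters. Making a policy locally optimal at all $h$ times takes $\gamma^{-h}$ samples in the worst case, up to polynomial factors. REINFORCE without $\gamma^t$, with one small modification, attains this bound, and no algorithm improves on it. Keeping $\gamma^t$ squares the cost.

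Consider a finite Markov decision process (MDP) with horizon $h$, at least two actions, rewards in $[0,1]$, and $\gamma\in[\frac12,1)$. Write $H=1/(1-\gamma)$. At time $t$ the agent draws $A_t\sim\pi(S_t,\cdot,\theta_t)$, where $\theta_t$ lies in a compact convex set $\Theta\subset\mathbb R^b$ of diameter at most $D$. We allow any function approximator for which $\ln\pi$ is twice continuously differentiable in the parameters, with gradient norm at most $B$ and Hessian operator norm at most $B^2$. We take $BD\ge1$.

Let $G_t=\sum_{k=t}^{h-1}\gamma^{k-t}R_k$ and $V_t(\theta)=\mathbf E[G_t|\theta]$. The start-state objective is $\rho=V_0$, and the classical objective of [2] is $\frac1h\sum_tV_t$. Bellman's principle, averaged over $S_t$, asks that $\theta_t,\dots,\theta_{h-1}$ maximize $V_t$ for every $t$. To state its first-order form, let $\psi_t=\partial\ln\pi(S_t,A_t,\theta_t)/\partial\theta_t$ and

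$$
g_t=\mathbf E[G_t\psi_t|\theta]=\frac{\partial V_t}{\partial\theta_t}=\gamma^{-t}\frac{\partial\rho}{\partial\theta_t},
\qquad
\operatorname{gap}_t=\max_{\phi\in\Theta}\,\langle g_t,\phi-\theta_t\rangle. \tag{1}
$$

For $\epsilon\in(0,1]$ and $\delta\in[0,1]$, call $\theta$ an *$(\epsilon,\delta)$-solution* if $\operatorname{gap}_t\le\epsilon$ at all but at most $\delta h$ times. When $\delta=0$, call it an *$\epsilon$-solution*. Solutions exist, since every gap vanishes at a maximizer of $\rho$. Write $\kappa=HBD/\epsilon$.

The vector $(g_0,\dots,g_{h-1})$ is the policy gradient with $\gamma^t$ deleted. Our algorithm is batch REINFORCE [4] along this vector. In each round it averages $G_t\psi_t$ over fresh episodes to obtain $\hat g_t$, and computes the estimated gaps. For every $t$ whose estimated gap exceeds $\epsilon/2$, it sets

$$
\theta_t\leftarrow\operatorname{Proj}_\Theta(\theta_t+\alpha\hat g_t),\qquad \alpha=1/(HB^2). \tag{2}
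$$

It stops when there is no such $t$. Skipping the other times keeps noise in early parameters from masking progress in late ones. With exact gradients the skipping is unnecessary.

**Theorem 1.** *Each of the following succeeds with probability at least $2/3$.*

**(a)** *Update (2) finds an $\epsilon$-solution in $O\big(\kappa^4\gamma^{-h}\ln(h\kappa\gamma^{-h})\big)$ episodes.*

**(b)** *For $\delta>0$, update (2) applied to consecutive windows of time finds an $(\epsilon,\delta)$-solution in $h\ln(2h)\,\kappa^{O(1/\delta)}$ episodes.*

**(c)** *Exhaustive lookahead finds an $\epsilon$-solution in $bh\ln(2h)\,\kappa^{O(H\ln|\mathcal A|)}$ episodes.*

Thus one can pay the inverse discount, give up on some times, or search exhaustively. Our main result is that one of these three exponential costs must be paid. It holds for a log-linear policy made of independent coins:

$$
\mathcal A=\{-1,1\}^b,\qquad \pi(s,a,\phi)\propto e^{\langle\phi,a\rangle},\qquad \Theta=[-2,2]^b. \tag{3}
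$$

For this class we may take $BD=8b$. The learner may be any randomized algorithm, with unlimited computation and a simulator that can be called at any state and action.

**Theorem 2.** *There are absolute constants $c,C>0$, with $cC=\frac12$, such that the following holds for all $\gamma,h,b,\delta$ and all $\epsilon\le c$. An algorithm that returns an $(\epsilon,\delta)$-solution in the class (3) with probability at least $2/3$ on every MDP needs, in the worst case, at least*

$$
\Big\lfloor c\,\min\big\{\gamma^{-(1-C\epsilon)h},\;\;2^{c/\delta},\;\;|\mathcal A|^{cH}\big\}\Big\rfloor
$$

*simulator calls. The middle term is infinite when $\delta=0$.*

When $\delta=0$ and $h\le cbH^2/2$, the first term is the smallest. If also $\epsilon\le cH/h$, the bound is $\Omega(\gamma^{-h})$, so **update (2) is minimax optimal up to factors polynomial in $h$ and $\kappa$.** This includes problems with two actions and one parameter per time step.

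Averaging over time, as the classical objective does, does not give a polynomial cost. An average gap of $\epsilon$ implies a $(c,\epsilon/c)$-solution, which takes $2^{\Omega(1/\epsilon)}$ calls once $h$ and $b$ are large. The supplementary material also shows that the exponents in Theorem 1(b) and 1(c) have the right order in the worst case as $\epsilon\to0$.

**Theorem 3.** *In Theorem 2, let $\delta=0$, $h\le cbH^2/2$, and $Q=c\gamma^{-(1-C\epsilon)h}$. Consider projected REINFORCE along $\gamma^t\hat g_t$, with any initial point, any batch sizes, and any step sizes in $[0,\bar\alpha]$, where $\bar\alpha\ge1$. On some MDP it needs at least $\lfloor Q^2/(\bar\alpha H)\rfloor$ episodes to reach an $\epsilon$-solution with probability $2/3$.*

Because Theorem 2 covers all algorithms, it also limits every replacement for the start-state objective.

**Corollary.** *Fix $\gamma$, and use (3) with $\epsilon=c$ and $b=\lceil2h/c\rceil$. Suppose that each MDP is assigned an objective $F:\Theta^h\to[0,1]$ such that, for a common $P\ge1$:*

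- *$\nabla F$ is $P$-Lipschitz;*
- *$\nabla F$ has an unbiased estimator of variance at most $P$ that uses at most $P$ simulator calls;*
- *every $\theta$ with $\max_{\theta'\in\Theta^h}\langle\nabla F(\theta),\theta'-\theta\rangle\le1/P$ is an $\epsilon$-solution.*

*Then $P$ grows exponentially with $h$.*

The closest earlier work is by Nota and Thomas [5]. They showed that the update without $\gamma^t$ need not be a gradient, even with one parameter per time step, and noted that such a field may still increase an objective. Zhang et al. [6] studied its empirical advantage. It converges for tabular policies under coverage conditions [7, 8]. For general policies, Wang et al. [8] bound the start-state gradient up to a bias term. These results do not control the gaps at late times under function approximation.

Our upper bounds adapt known tools. The gap and stopping rule follow conservative policy iteration [9], and time-indexed policy search appears in [10]. Equation (1) makes the time steps the players of a weighted potential game [11]. The smoothness calculation is of a standard kind [12], and part (c) reuses trajectories as in [13].

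The lower bound combines hidden random directions [14] with a recursive counter in the spirit of [15]. Hardness is known for potential games at exponentially fine accuracy [16], and for approximate pure equilibria of congestion games [17]. Here the policies are stochastic, the tolerance can be constant, and each $V_t$ alone can be made stationary with $\operatorname{poly}(\kappa)$ episodes. The difficulty comes from requiring this at all times at once.

The results have limits. The upper bounds need separate parameters for each time, and a small gap certifies only local optimality. The hard MDPs have exponentially many states, and our constants are far from optimized. The lower bound concerns a single policy in the class. For a *randomly chosen iterate* of projected REINFORCE without $\gamma^t$, standard regret bounds [18, 19] give $\mathbf E\langle g_t,\phi-\theta_t\rangle\le\epsilon$ for every fixed $t$ and $\phi$ after $O(\kappa^2)$ episodes. Several questions remain: **1)** Is finding an $\epsilon$-solution computationally hard when the MDP is small and known? **2)** Can sampled updates attain $\gamma^{-h}$ without skipping? **3)** What is the optimal power of $\kappa$ in Theorem 1(a)?

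---

[1] A. Naik, R. Shariff, N. Yasui, H. Yao, and R. S. Sutton. Discounted reinforcement learning is not an optimization problem. arXiv:1910.02140, 2019.

[2] P. S. Thomas, S. M. Jordan, Y. Chandak, C. Nota, and J. Kostas. Classical policy gradient: Preserving Bellman's principle of optimality. arXiv:1906.03063, 2019.

[3] R. Bellman. The theory of dynamic programming. *Bulletin of the AMS*, 1954.

[4] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

[5] C. Nota and P. S. Thomas. Is the policy gradient a gradient? *AAMAS*, 2020. arXiv:1906.07073, revised 2026.

[6] S. Zhang, R. Laroche, H. van Seijen, S. Whiteson, and R. Tachet des Combes. A deeper look at discounting mismatch in actor-critic algorithms. *AAMAS*, 2022.

[7] R. Laroche and R. Tachet des Combes. Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. *NeurIPS*, 2021.

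[8] W. Wang, X. Zhou, J. He, and X. Duan. Analysis of on-policy policy gradient methods under distribution mismatch. arXiv:2503.22244, 2025.

[9] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[10] J. A. Bagnell, S. Kakade, A. Y. Ng, and J. Schneider. Policy search by dynamic programming. *NIPS*, 2003.

[11] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 1996.

[12] M. Papini, M. Pirotta, and M. Restelli. Smoothing policies and safe policy gradients. *Machine Learning*, 2022.

[13] M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.

[14] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[15] V. Klee and G. J. Minty. How good is the simplex algorithm? *Inequalities III*, 1972.

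[16] Y. Babichenko and A. Rubinstein. Communication complexity of Nash equilibrium in potential games. *FOCS*, 2020.

[17] A. Skopalik and B. Vöcking. Inapproximability of pure Nash equilibria. *STOC*, 2008.

[18] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[19] S. Ross and J. A. Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.

---

# Supplementary Material

We prove the upper bounds first. We then construct the hard MDPs and deduce Theorem 2, Theorem 3 and the corollary.

All three upper bounds use one inequality. Let $\theta$ and $\theta+\Delta$ lie in $\Theta^h$. Along the segment $\theta+\tau\Delta$, differentiating the trajectory probabilities twice gives

$$
\frac{d^2}{d\tau^2}\mathbf E[R_k]
=\mathbf E\Big[R_k\Big(\Big(\sum_{t\le k}\langle\psi_t,\Delta_t\rangle\Big)^2+\sum_{t\le k}\Delta_t^\top\frac{\partial\psi_t}{\partial\theta_t}\Delta_t\Big)\Big]
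\ge-B^2\sum_{t\le k}\|\Delta_t\|^2,
$$

since $0\le R_k\le1$. Multiply by $\gamma^k$, sum over $k$, and use $\sum_{k\ge t}\gamma^k\le H\gamma^t$. Taylor's theorem and (1) then give

$$
\rho(\theta+\Delta)-\rho(\theta)\ge\sum_t\gamma^t\Big(\langle g_t,\Delta_t\rangle-\frac{\|\Delta_t\|^2}{2\alpha}\Big). \tag{4}
$$

**Proof of Theorem 1(a).** Let $K=\lfloor16\kappa^2\gamma^{-h}\rfloor+1$. Since $\|G_t\psi_t\|\le HB$, a batch of $J$ episodes has $\mathbf E\|\hat g_t-g_t\|\le HB/\sqrt J$. By McDiarmid's inequality, the error exceeds this bound by $s$ with probability at most $e^{-Js^2/(2H^2B^2)}$. So $J=O(\kappa^2\ln(hK/p))$ ensures, with probability $1-p$, that

$$
\|\hat g_t-g_t\|\le\epsilon/(8D)
$$

for every $t$ in each of the first $K$ rounds. Assume this event. If the algorithm stops, every gap is at most $\epsilon/2+\epsilon/8$.

Suppose that time $t$ is updated. Its displacement $\Delta_t$ maximizes $\langle\hat g_t,\Delta\rangle-\|\Delta\|^2/(2\alpha)$ over feasible $\Delta$. Call the maximum $W$. The optimality condition for a projection gives $\langle\hat g_t,\Delta_t\rangle\ge\|\Delta_t\|^2/\alpha$, so $\|\Delta_t\|\le\sqrt{2\alpha W}$. Moving a fraction $\alpha\epsilon/(2D^2)\le1$ of the way to the point that attains the estimated gap shows that $W\ge\alpha\epsilon^2/(8D^2)$. Hence

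$$
\langle g_t,\Delta_t\rangle-\frac{\|\Delta_t\|^2}{2\alpha}
\ge W-\frac{\epsilon}{8D}\sqrt{2\alpha W}
\ge\frac W2\ge\frac{H}{16\kappa^2}.
$$

Skipped times contribute zero to (4). Every round that does not stop therefore raises $\rho$ by at least $\gamma^hH/(16\kappa^2)$. Since $0\le\rho\le H$, the algorithm stops within $K$ rounds. Take $p=1/3$. ∎

**Proof of Theorem 1(b).** Let $\ell$ be the least integer with $\gamma^\ell\le1/(2\kappa)$. Split time into windows of length $T=\lceil\ell/\delta\rceil$, the last possibly shorter. Process them in order. For each window, freeze the earlier parameters, count only the rewards inside the window, and apply part (a) with tolerance $\epsilon/2$ and $p=1/(3h)$. Changes made in later windows do not affect these truncated gaps.

Restoring the later rewards changes a gap by at most $\gamma^\ell HBD\le\epsilon/2$, except at the last $\ell$ times of a window. It changes nothing in the final window. So at most $\ell h/T\le\delta h$ gaps exceed $\epsilon$. The episode bound follows from $\gamma^{-T}\le2(4\kappa)^{1/\delta}$. ∎

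**Proof of Theorem 1(c).** Let $\zeta=1/(2\kappa^2)$. Given $\theta_0,\dots,\theta_{t-1}$, let $V_t^*$ be the maximum of $V_t$ over the remaining parameters. For $t=0,1,\dots$ in turn, find remaining parameters with value at least $V_t^*-\zeta$, and keep only $\theta_t$. Then $V_t^*-\zeta\le\mathbf E[R_t]+\gamma V_{t+1}^*$. The final policy therefore satisfies

$$
V_t^*-V_t\le\zeta+\gamma(V_{t+1}^*-V_{t+1}),
$$

and so $V_t^*-V_t\le H\zeta$. Apply (4) to the problem started at time $t$, moving only $\theta_t$. For $\tau\in[0,1]$ this gives $\tau\operatorname{gap}_t-\tau^2D^2/(2\alpha)\le H\zeta$. Taking $\tau=\alpha\epsilon/D^2$ yields $\operatorname{gap}_t\le\epsilon$.

To find the required parameters, truncate the return after $\ell=\lceil H\ln(4H/\zeta)\rceil=O(H\ln\kappa)$ steps. This loses at most $\zeta/4$. The truncated value is $HB$-Lipschitz in each parameter block, so restricting to a net of $\Theta^\ell$ with log-cardinality $O(b\ell\ln\kappa)$ loses at most another $\zeta/4$.

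Run the fixed prefix, and then take uniformly random actions. The importance-weighted return for each net point is unbiased and lies in $[0,H|\mathcal A|^\ell]$. By Hoeffding's inequality, $O\big(H^2|\mathcal A|^{2\ell}\zeta^{-2}(b\ell\ln\kappa+\ln 2h)\big)$ episodes estimate all these values within $\zeta/4$, with probability $1-1/(3h)$. Choose the net point with the best estimate. Summing over $t$ gives the bound. ∎

We turn to the lower bounds, which rest on the following statement.

**Proposition.** *Let $L\ge1$ be real, and let $n\ge1$ and $2\le m\le2b$ be integers. Suppose $\beta=\gamma^L<1/m$, and set $M=3/(1-m\beta)$ and $d=\lfloor b\lfloor L\rfloor/m\rfloor$. Assume*

$$
\begin{aligned}
&\text{(i) }(n+2)L\le h, &&\text{(ii) }\delta(n+3)\le2^{-10},\\
&\text{(iii) }\epsilon\le2^{-12}\beta^3/M,\qquad &&\text{(iv) }d\ge2^{12}\big(n\ln m+\ln(M/\beta)\big).
\end{aligned}
$$

*Then no algorithm making fewer than $m^n$ simulator calls returns an $(\epsilon,\delta)$-solution in the class (3) with probability at least $2/3$ on every MDP.*

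The construction hides keys in a tree. A key can be found only after all the keys beneath it. Entering it pays for that work and exposes a fresh subtree. Depth $j$ holds $m^j$ keys, each worth a multiple of $\beta^j$, so the rewards stay bounded when $m\beta<1$. This constraint is the source of the base $1/\gamma$.

We will use three consequences of (iv):

$$
d\ge10^4,\qquad d\ge\frac{bL}{4m},\qquad q:=(n+1)m\,e^{-d/512}\le\frac{\beta}{3Md}. \tag{5}
$$

The last holds because $d\le e^{d/1024}$ and $3(n+1)mM/\beta\le m^{4n}M/\beta\le e^{d/1024}$.

**The MDP.** The state is the list of past actions, so transitions are deterministic and known. We first define the rewards on one window of $T=\lceil(n+2)L\rceil\le h$ steps. Let

$$
I_j=\{t:(j-1)L\le t<jL\},\qquad j=1,\dots,n+2.
$$

Each $I_j$ contains between $\lfloor L\rfloor\ge L/2$ and $2L$ times. For $j\le n$, deal the first $md$ action bits of $I_j$ in turn into $m$ *registers* of $d$ bits each. One time step contributes at most $\lceil b/m\rceil\le2b/m$ bits to a register.

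Take the complete ordered $m$-ary tree of depth $n$. Give each non-root node $v$ an independent uniform *key* $u_v\in\{-1,1\}^d$. If $v$ has depth $j$ and is the $i$th child of its parent, assign it the $i$th register of $I_j$. Writing $x_v$ for the contents of that register, let

$$
z_v=\langle u_v,x_v\rangle/d.
$$

Call $v$ *matched* if $z_v\ge\frac12$.

The actions determine a walk from the root. At a node $v$ of depth $j-1$, the walk does the following.

1. It inspects the children of $v$ in order, up to and including the first unmatched child.
2. For each inspected child $w$ it earns $\beta^j(z_w-\frac14)_+$, plus $M\beta^j$ if $w$ is matched.
3. If it found an unmatched child, it moves to that child. Otherwise it stops and, unless $v$ is the root, earns $\beta^{j-1}(1+z_v)$. In particular, it stops at any leaf.

The total earned from a node of depth $j$ onward lies in $[0,M\beta^j]$. At a leaf it is at most $2\beta^n$. At any other node, induction bounds it by

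$$
m\beta^{j+1}(M+1)+2\beta^j\le(m\beta M+3)\beta^j=M\beta^j. \tag{6}
$$

For $j=1,\dots,n+1$, let $y_j$ be the amount earned at depth $j-1$, or zero if the walk stopped earlier. It depends only on the actions in $I_1,\dots,I_j$. Let $Y=\sum_jy_j$ and $\lambda=L\beta^2/(2M)$. Pay no reward in $I_1$, and pay

$$
R_t=\frac{\lambda y_j}{\sum_{k\in I_{j+1}}\gamma^k}\qquad\text{for }t\in I_{j+1}.
$$

The denominator is at least $L\beta^{j+1}/2$, and $y_j\le M\beta^{j-1}$, so $R_t\in[0,1]$. The discounted return of the window is $\lambda Y$.

Repeat this window $\lfloor h/T\rfloor$ times with the same keys, and pay nothing afterward. The policy (3) ignores the state, so the gaps in each window equal those of that window taken alone.

**Every solution contains the last key.** Call a window *good* if at most $4\delta T$ of its gaps exceed $\epsilon$. Fix the parameters of a good window. Write $\theta_i$ for the parameter of bit $i$ in the register under discussion. The bits are independent with means $\tanh\theta_i$. Let $\bar z_v=\mathbf E[z_v|\theta]$. By Hoeffding's inequality, a deviation of $z_v$ from $\bar z_v$ by $s$ in a given direction has probability at most $e^{-ds^2/2}$.

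Call a non-root node $v$ *due* if both of the following hold:

- every proper non-root ancestor $w$ of $v$ has $\bar z_w\le\frac38$;
- every earlier sibling $w$ of $v$, or of an ancestor of $v$, has $\bar z_w\ge\frac58$.

We claim that *every due node has $\bar z_v\ge\frac58$*. The proof is by induction from the leaves upward. Let $v$ be due, with depth $j$.

Whether $v$ is inspected depends only on other registers. Fix those registers so that it is. Then

$$
Y=\text{constant}+\beta^j(z_v-\tfrac14)_++
\begin{cases}
\text{the amount earned from $v$ onward},&z_v<\frac12,\\
M\beta^j+\text{a nonnegative constant},&z_v\ge\frac12.
\end{cases}
$$

The amount earned from $v$ onward has slope $\beta^j$ in $z_v$ if all children of $v$ are matched, which is vacuously true at a leaf. Otherwise it does not depend on $z_v$. By (6), the jump at $\frac12$ is nonnegative. So $Y$ increases in $z_v$ at rate at least $\beta^j$ on $[\frac14,1]$. If all children of $v$ are matched, it does so on all of $[-1,1]$.

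For a bit $i$ of the register of $v$, let $Y_i^+$ and $Y_i^-$ be the values of $Y$ with that bit set to $u_{v,i}$ and to $-u_{v,i}$. Since $v$ is due, it is inspected except with probability at most $nm\,e^{-d/128}$. There are two cases.

- If $\bar z_v>\frac38$, then $z_v\ge\frac5{16}$ except with probability at most $e^{-d/512}$. Both settings of bit $i$ then give $z_v\ge\frac14$.
- If $\bar z_v\le\frac38$, then the first child $w$ of $v$, if there is one, is due. By induction $\bar z_w\ge\frac58$, which makes the second child due, and so on. All children are therefore matched except with probability at most $m\,e^{-d/128}$.

In both cases $Y_i^+-Y_i^-\ge2\beta^j/d$ with probability at least $1-q$. Bit $i$ affects only $y_j,y_{j+1},\dots$, so (6) shows that this difference is always at least $-M\beta^{j-1}$. By (5),

$$
\mathbf E[Y_i^+-Y_i^-]\ge(1-q)\frac{2\beta^j}{d}-qM\beta^{j-1}\ge\frac{\beta^j}{d}.
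$$

Let $t\in I_j$ be the time of bit $i$, and let $g_{t,i}$ be the corresponding coordinate of $g_t$. We have $\gamma^{-t}\ge\beta^{1-j}$, and $1-\tanh^2\theta_i\ge\frac1{15}$ on $[-2,2]$. Equation (1) gives

$$
u_{v,i}\,g_{t,i}=\gamma^{-t}\lambda\,\frac{1-\tanh^2\theta_i}{2}\,\mathbf E[Y_i^+-Y_i^-]\ge\frac{L\beta^3}{60Md}. \tag{7}
$$

Call bit $i$ *wrong* if $u_{v,i}\theta_i<1$. Adding $u_{v,i}$ to the parameter of each wrong bit is feasible. By (7), a time with $\operatorname{gap}_t\le\epsilon$ therefore has at most $60\epsilon Md/(L\beta^3)$ wrong bits in this register. By (iii), these times contribute at most $120\epsilon Md/\beta^3\le d/32$ wrong bits in total. By (ii) and (5), the other times contribute at most

$$
4\delta T\cdot\frac{2b}{m}\le32\,\delta(n+3)\,d\le\frac d{32}.
$$

Thus $\bar z_v\ge\frac{15}{16}\tanh1-\frac1{16}>\frac58$, which proves the claim.

Number the non-root nodes $1,\dots,N$ in post-order, so that $m^n\le N\le2m^n$ and node $N$ is the last child of the root. The first child of the root is due, and the claim makes each later child due in turn. Hence

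$$
\bar z_N\ge\tfrac58\quad\text{in every good window.} \tag{8}
$$

**Keys are revealed one at a time.** A simulator call can be answered from $(y_1,\dots,y_{n+1})$ for a single string of actions, namely the actions so far in the current window, padded arbitrarily. We give the algorithm this whole vector.

If the walk stops at a node numbered $v>1$, then node $v-1$ is the last child of $v$, or an earlier sibling of $v$ or of one of its ancestors. Therefore

$$
\text{a walk that stops at node $v>1$ has inspected node $v-1$ and found it matched.} \tag{9}
$$

Define a *lazy simulator* with a counter $k$, initially zero. Keys $u_1,\dots,u_k$ are called revealed. Whenever the lazy simulator inspects a node $w>k$, it acts as if $z_w\le\frac14$. By (9), its walk stops at the root or at a node numbered at most $k+1$. If the walk stops at node $k+1$, the simulator reveals $u_{k+1}$ and increments $k$. Its answers depend only on revealed keys, and it reveals at most one key per call.

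In a run against the lazy simulator, the unrevealed keys remain uniform and independent of everything the algorithm has seen. So for any $x\in[-1,1]^d$ that the algorithm selects and any unrevealed $u_w$,

$$
\Pr\big(\langle u_w,x\rangle/d>\tfrac14\big)\le e^{-d/32}. \tag{10}
$$

The lazy and true runs coincide unless this event occurs for some query and some unrevealed key.

Suppose the algorithm makes fewer than $m^n$ calls. Then $u_N$ is never revealed. Choose one window of the output uniformly at random. Apply (10) to all queries, and also to the vector of means of that window's register for node $N$. In the true run, the probability that $\bar z_N>\frac14$ in the chosen window is at most

$$
N^2e^{-d/32}\le4m^{-126n}<\tfrac1{10}.
$$

On the other hand, suppose the output is an $(\epsilon,\delta)$-solution. The chosen window then has on average at most $\delta h/\lfloor h/T\rfloor\le2\delta T$ large gaps, so it is good with probability at least $\frac12$. By (8), the algorithm succeeds with probability less than $\frac15$ on average over the keys. Some choice of keys therefore defeats it, which proves the proposition. ∎

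The register of node $N$ lies in $I_1$. So even the first $\lceil L\rceil$ parameter blocks of an $\epsilon$-solution are hard to find, although late rewards contribute almost nothing to $\rho$.

**Proof of Theorem 2.** Take $C=2^{21}$ and $c=2^{-22}$. Let $L_0=\ln2/\ln(1/\gamma)$. Since $\ln(1/\gamma)\le2(1-\gamma)\ln2$ on $[\frac12,1]$, we have $L_0\ge H/2\ge1$. The minimum in the theorem equals $2^\nu$, where

$$
\nu=\min\{(1-C\epsilon)h/L_0,\;\;c/\delta,\;\;cbH\}.
$$

If $\nu<22$, the stated bound is zero. Otherwise set

$$
m=2,\qquad\eta=\max\{C\epsilon,1/\nu\}\le\tfrac12,\qquad L=(1+\eta)L_0,\qquad n=\lfloor\nu\rfloor-3.
$$

Then $\beta=2^{-1-\eta}\in[\frac14,\frac12)$ and $M=3/(1-2^{-\eta})\le6/\eta\le6\nu$. We check the four conditions.

- (i) We have $(n+2)L\le(\nu-1)(1+\eta)L_0\le h$ for either value of $\eta$.
- (ii) We have $\delta(n+3)\le\delta\nu\le c$.
- (iii) We have $2^{-12}\beta^3/M\ge2^{-21}\eta\ge\epsilon$.
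- (iv) We have $d\ge bH/16\ge2^{18}\nu$, while $n\ln2+\ln(M/\beta)\le\nu+\ln(24\nu)\le2\nu$.

The proposition gives the lower bound $2^n\ge2^\nu/16\ge c\,2^\nu$. ∎

Two other choices in the proposition match the exponents in Theorem 1(b) and 1(c). Let $\epsilon\le2^{-60}$ and $\beta=\epsilon^{1/4}$, so that $L=L_0\log_2(1/\beta)$. Let $h$ be large enough for (i). Both choices below have $M\le6$, so (iii) holds and $\ln(M/\beta)\le\log_2(1/\beta)$.

- For $0<\delta\le2^{-12}$, take $m=\lfloor1/(2\beta)\rfloor$, $n=\lfloor2^{-10}/\delta\rfloor-3$, and $b=2^{14}m(n+1)$. Then (ii) holds, and $d\ge2^{12}(n+1)\log_2(1/\beta)$ gives (iv). The lower bound is $(1/\epsilon)^{\Omega(1/\delta)}$.
- For $\delta=0$ and $bH\ge2^{17}$, take $m=2$ and $n=\lfloor2^{-13}d\rfloor$. Then $d\ge bH\log_2(1/\beta)/16$ gives (iv). The lower bound is $(1/\epsilon)^{\Omega(H\ln|\mathcal A|)}$.

In both cases $\ln\kappa=\Theta(\ln(1/\epsilon))$ as $\epsilon\to0$.

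**Proof of Theorem 3.** Use the parameters from the proof of Theorem 2, and pay rewards only in the first window. The hypothesis on $h$ gives $Q=c\,2^\nu$, and we may again assume $\nu\ge22$. Each episode is one query to the lazy simulator.

Consider a run of fewer than $4^n/(32\bar\alpha H)$ episodes. By (10) and Hoeffding's inequality, the following hold throughout the run, except with probability at most $3\cdot4^nNe^{-d/128}<\frac1{10}$:

- every unrevealed node has $\bar z_v\le\frac14$ at every iterate, and $z_v\le\frac14$ in every episode;
- every revealed node has $z_v<\bar z_v+\frac18$ in every episode.

On this event the lazy and true runs coincide.

Let node $v$ be a leaf. In the episode that reveals $u_v$, we have $\bar z_v\le\frac14$. In the episode that reveals $u_{v+1}$, node $v$ is matched by (9), so $\bar z_v>\frac38$.

Each coordinate of $\hat g_t$ is at most $2H$ in absolute value, and $\gamma^t\le\beta^{n-1}\le2^{1-n}$ on $I_n$. Projection onto the box acts coordinatewise, and $\tanh$ is $1$-Lipschitz. One update therefore changes $\bar z_v$ by at most $4\bar\alpha H2^{-n}$. So at least $2^n/(32\bar\alpha H)$ episodes separate the two revelations.

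These intervals are disjoint for the $2^n$ leaves, and all must be completed by the time $u_N$ is revealed. Hence $u_N$ is not revealed during the run, and by (8) no iterate is an $\epsilon$-solution. Averaging over the keys gives a fixed hard MDP. Finally, $4^n/32\ge2^{-13}4^\nu\ge Q^2$. ∎

**Proof of the corollary.** Apply the argument for Theorem 1(a) to $F$, treating $\theta$ as a single block of diameter $4\sqrt{bh}$, with step size $1/P$ and tolerance $1/P$. The Lipschitz gradient supplies the analogue of (4), and Chebyshev's inequality replaces McDiarmid's. With probability at least $2/3$, this finds a point satisfying the stationarity condition of the corollary in $\operatorname{poly}(P,h)$ simulator calls. That point is an $\epsilon$-solution, so Theorem 2 gives $\operatorname{poly}(P,h)\ge\lfloor c\,\gamma^{-h/2}\rfloor$. ∎
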